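# Optimal resolvent methods for linearly coupled systems of variational inequalities: exact errors and all complexity exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of $m$ monotone variational inequalities or inclusions that are coupled by a fixed real matrix and accessed through resolvents with arbitrary parameters. All lower bounds concern deterministic methods in infinite-dimensional Hilbert space. For every matrix and every prescribed order of evaluations, we determine the minimax error exactly. It is given by a semidefinite program, and an explicit scheme with variable parameters comes arbitrarily close to it. For an irreducible monotone matrix with $m\ge2$, we then show that reaching residual $\varepsilon$, when a solution lies in the unit ball, takes either $\Theta(\log(1/\varepsilon))$ or $\Theta(\varepsilon^{-\gamma})$ evaluations. The exponents $\gamma$ that occur are precisely $1/2$ and the rational numbers in $[3/4,1]$. For the general system of two variational inequalities, and for cycles of any number of resolvents, the optimal residual after $N$ evaluations has order $N^{-2}$.

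**MSC:** 47H05; 47J25; 49J40; 65Y20; 90C22

**Keywords:** General system of variational inequalities; Resolvent; Variable parameters; Minimax optimal method; Oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $J_{rA}=(I+rA)^{-1}$ is the resolvent of a maximal monotone operator $A$ with parameter $r>0$. If $C\subset H$ is nonempty, closed and convex, with normal cone $N_C$, and $F:C\to H$ is continuous and monotone, then $F+N_C$ is maximal monotone. We write $F_r=J_{r(F+N_C)}$.

Following Ceng, Wang and Yao [1], Jung [2] considered the general system of variational inequalities (GSVI) of finding $x^*,y^*\in C$ with

$$
\begin{cases}
\langle \lambda F_1x^*+x^*-y^*,\,x-x^*\rangle\ge0, & \forall x\in C,\\
\langle \nu F_2y^*+y^*-x^*,\,x-y^*\rangle\ge0, & \forall x\in C,
\end{cases}\tag{1.1}
$$

where $F_1,F_2$ are continuous and monotone and $\lambda,\nu>0$. Equivalently, $x^*=F_{1,\lambda}y^*$ and $y^*=F_{2,\nu}x^*$; see also [3]. Jung's algorithms iterate the composition $F_{1,\lambda}F_{2,\nu}$.

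Wang, Guan, Ceng and Hu [4] added further constraints and used $F_{1,\lambda_n}F_{2,\nu_n}$ instead, presenting the variable parameters as an advantage. They treat the fixed point set of this composition as independent of the parameters, which is not so in general. For $C=H=\mathbb R$, $F_1x=x$ and $F_2x=x-1$, the fixed point is $\nu/(\lambda+\nu+\lambda\nu)$. Their paper nevertheless raises a basic question: *how much can be gained by varying the resolvent parameters, and which method gains the most?*

We answer this question for the systems

$$
0\in A_ix_i+\sum_{j=1}^m m_{ij}x_j,\qquad i=1,\dots,m,\tag{1.2}
$$

where $M=(m_{ij})$ is a known real matrix and the $A_i$ are maximal monotone. GSVI (1.1) is the case

$$
A_1=\lambda(F_1+N_C),\qquad A_2=\nu(F_2+N_C),\qquad M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.\tag{1.3}
$$

For one resolvent with a fixed parameter, the optimal residual after $N$ evaluations has order $1/N$, and the exact constant is known [5–7]. For two operators, strong monotonicity or cocoercivity permits acceleration [8–10]. The worst-case behaviour of a *given* splitting method can be computed by semidefinite programming [11]. Lower bounds of optimal order are known for sums [12] and bilinear saddle problems [13], and recent work treats block problems described by arrays of Lipschitz constants [14, 15]. We know of no earlier result that identifies the best method, or the optimal order, for an arbitrary prescribed coupling.

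In this paper we prove the following. The lower bounds are for deterministic methods and $\dim H=\infty$, and every resolvent evaluation has unit cost.

1. For every $M$ and every prescribed order of evaluations, the minimax squared error is the reciprocal of the optimal height of a staircase in an explicit convex set (Theorem 3.1). The staircase determines the resolvent parameters.
2. For irreducible monotone $M$ with $m\ge2$, the optimal number of evaluations is $\Theta(\log(1/\varepsilon))$ or $\Theta(\varepsilon^{-\gamma})$, even if the order is chosen adaptively (Theorem 3.2).
3. The possible exponents are exactly $1/2$ and the rationals in $[3/4,1]$ (Theorem 3.3).
4. For (1.1), variable parameters improve the optimal residual from order $N^{-1}$ to order $N^{-2}$ (Section 5).

Several ideas are borrowed. Sums of monotonicity inequalities with growing weights appear in [8, 16], and shrinking enclosures of the solution in [17]. The lower bound combines the resisting oracle of [18] with duality and interpolation in the spirit of [11, 19]. Recursive regularization comes from [20, 21]. The proof of Theorem 3.3 draws on the analysis of degenerate matrix inequalities in [22].

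## 2 Preliminaries and lemmas

Real $m\times m$ matrices act blockwise on $H^m$. For symmetric $S$ and $x$ in $H^m$ or $\mathbb R^m$, put $S[x]=\langle x,Sx\rangle$. Let $e_i$ be the unit vectors of $\mathbb R^m$, let $\mathbf 1=\sum_ie_i$, and set

$$
f_i=M^Te_i,\qquad Q_i=\tfrac12(e_if_i^T+f_ie_i^T),\qquad Q(w)=\sum_iw_iQ_i .
$$

Thus $Q_i[x]=\langle x_i,(Mx)_i\rangle$. Constants in $\lesssim$, $O$ and $\Theta$ may depend on $M$, but not on $H$ or the operators. Standard facts about monotone operators can be found in [23].

We use the separation theorem in the following form. If a nonempty convex set of tuples of symmetric matrices contains no tuple of positive definite matrices, then some nonzero tuple of positive semidefinite matrices has nonpositive trace pairing with all its members.

**Lemma 2.1** *Let $G$ be a finite-dimensional Hilbert space, $\Gamma\subset G\times G$ a monotone set, $x,u\in G$ and $T\ge0$. Suppose that*

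$$
\langle x-a,u-b\rangle+T\ge0\tag{2.1}
$$

*for all $(a,b)\in\Gamma$. Then, for any $z\in G$ and $r>0$, there is a pair $(a,b)\in G\times G$ with $a+rb=z$ that satisfies (2.1) and for which $\Gamma\cup\{(a,b)\}$ is monotone.*

*Proof* Consider the map from a subset of $G\oplus\mathbb R$ to $G$ given by

$$
(a+rb,0)\mapsto a-rb\quad((a,b)\in\Gamma),\qquad (x+ru,2\sqrt{rT})\mapsto x-ru .
$$

Since $\|p+rq\|^2-\|p-rq\|^2=4r\langle p,q\rangle$, the hypotheses say that it is well defined and nonexpansive. By Kirszbraun's theorem it extends nonexpansively to $(z,0)$, with some value $y$. Take $a=(z+y)/2$ and $b=(z-y)/(2r)$. □

Write $A=A_1\times\dots\times A_m$. The *residual* of $x\in H^m$ is

$$
\operatorname{res}(x)=\|x-J_A(x-Mx)\| .
$$

**Lemma 2.2** *The residual is $(2+\|M\|)$-Lipschitz, and $\operatorname{res}(x)\le\|g\|$ whenever $g\in(A+M)x$. For every $x$ there are $y$ and $g\in(A+M)y$ with $\|x-y\|=\operatorname{res}(x)$ and $\|g\|\le(1+\|M\|)\operatorname{res}(x)$.*

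*Proof* The first two claims follow from the nonexpansiveness of $J_A$, since $g\in(A+M)x$ means $x=J_A(x-Mx+g)$. For the third, take $y=J_A(x-Mx)$ and $g=(I-M)(x-y)$. □

We call $M$ *admissible* if $m\ge2$ and $M$ is monotone and irreducible. Monotone means $Q(\mathbf 1)\succeq0$. Irreducible means that no nonempty proper index set $Z$ has $m_{ij}=0$ for all $i\notin Z$, $j\in Z$. In particular, every row then has a nonzero off-diagonal entry. For admissible $M$, define

$$
\mathcal W=\{w\in\mathbb R^m: I+Q(w)\succeq0\},
$$

$$
\omega(t)=\max\{s\ge0:\ \text{some } w\in[0,t]^m \text{ has } w\pm se_i\in\mathcal W \text{ for all } i\}.
$$

The set $\mathcal W$ is convex, contains $0$ in its interior, and is stable under adding nonnegative multiples of $\mathbf 1$. Also put

$$
\mathcal X=\{X\succeq0:\operatorname{tr}(Q_iX)=0\text{ for all }i\}.
$$

Let $U$ be the largest of the ranges of matrices in $\mathcal X$. It exists because $\mathcal X$ is closed under addition.

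**Lemma 2.3** *Let $M$ be admissible.*

(i) *There is a rational $\gamma=\gamma(M)\in[0,1]$ with $\omega(t)=\Theta(t^{1-\gamma})$ as $t\to\infty$.*

(ii) *There are $c_0,t_0>0$ such that $\min_i|w_i|\ge c_0\|w\|_\infty$ whenever $w\in\mathcal W$ and $\|w\|_\infty\ge t_0$.*

(iii) *If $w\in\mathcal W$ and $S=I+Q(w)$, then $S[u]\lesssim\|u\|^2$ for $u\in U$, uniformly in $w$. If also $w\pm se_i\in\mathcal W$, then*

$$
s\,|\langle x,Q_iy\rangle|\le\sqrt{S[x]S[y]}\qquad(x,y\in\mathbb R^m).\tag{2.2}
$$

(iv) *If $U=\{0\}$, then $Q(d)\succ0$ for some $d>0$. If $Q(d)\succ0$ for some $d>0$, then $\gamma=0$. If $U\ne\{0\}$, then $\gamma\ge1/2$.*

*Proof* (i) The function $\omega$ is positive, nondecreasing and semialgebraic, and it is $O(t)$ because $Q_i\neq0$. A positive semialgebraic function is asymptotic at infinity to a constant times a rational power [24].

(ii) Otherwise, normalizing and passing to a limit gives $d\ne0$ with $Q(d)\succeq0$ and $Z=\{j:d_j=0\}\ne\emptyset$. For $j\in Z$, the $j$th diagonal entry of $Q(d)$ vanishes, so its $j$th column vanishes. Hence $d_im_{ij}=0$ for all $i$, contrary to irreducibility.

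(iii) Fix $X\in\mathcal X$ with range $U$. Then $S\succeq0$ and $\operatorname{tr}(SX)=\operatorname{tr}X$, which gives the first claim. The second follows from $-S\preceq sQ_i\preceq S$ by polarization and scaling.

(iv) If $U=\{0\}$, separation gives $d$ with $Q(d)\succ0$. Adding a multiple of $\mathbf 1$ makes $d>0$. For any such $d$, the choice $w=td/\|d\|_\infty$ gives $\omega(t)\gtrsim t$.

If $U\neq\{0\}$, take $u\in U$ and $i$ with $u_i\ne0$. Since $e_i$ and $f_i$ are independent, $Q_iu\ne0$. Applying (2.2) to $Q_iu$ and $u$ gives $\omega(t)\lesssim\sqrt t$. □

## 3 Main results

We adopt the following conventions.

- A *call* chooses $i$, $r>0$ and $z\in H$, and receives $J_{rA_i}z$.
- A *method* is deterministic and knows $M$. Its calls and its output $\hat x\in H^m$ are arbitrary functions of the earlier answers.
- A method follows the *schedule* $\sigma=(i_1,\dots,i_N)$ if it calls $A_{i_k}$ at step $k$.
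- $P\succ0$ and $E\succeq0$, $E\ne0$, are $m\times m$ matrices that describe the prior information and the error.

The minimax squared error is

$$
\operatorname{err}_\sigma=\inf_{\text{methods}}\ \sup\ E[\hat x-x^*],
$$

where the supremum is over all maximal monotone $A_1,\dots,A_m$ and all solutions $x^*$ of (1.2) with $P[x^*]\le1$.

A *staircase* for $\sigma$ is a sequence in $\mathbb R^m$ such that

$$
w^0=0,\qquad w^k=w^{k-1}+t_ke_{i_k},\quad t_k\ge0,\qquad S_k:=P+Q(w^k)\succeq0 .
$$

Its *height* is the largest $\tau$ with $S_N\succeq\tau E$. Let $\tau_\sigma\in(0,\infty]$ be the supremum of the heights. This is the value of a semidefinite program in $N+1$ scalar variables. A *signed staircase* may have $t_k<0$, and $\tau_\sigma^\pm$ denotes the corresponding supremum.

A staircase with all $S_k\succ0$ defines the following scheme. Start from $c^0\in H^m$. At step $k$, with $i=i_k$ and $c=c^{k-1}$, put

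$$
\begin{cases}
r_k=\left(\dfrac{e_i^TS_k^{-1}e_i}{f_i^TS_k^{-1}f_i}\right)^{1/2},\qquad v^k=\dfrac{t_k}{2}S_k^{-1}\Big(f_i+\dfrac{e_i}{r_k}\Big),\\[3mm]
h=J_{r_kA_i}\big(c_i-r_k(Mc)_i\big)-c_i,\\[1mm]
c^k_j=c_j+v^k_jh\qquad(j=1,\dots,m).
\end{cases}\tag{3.1}
$$

If $f_i=0$, put $c^k=c^{k-1}$. Each step is one forward–backward evaluation followed by a rank-one correction, and only $m$ vectors are kept between steps.

**Theorem 3.1** *Let $M$ be any real matrix and $\sigma$ any schedule.*

(i) *Every solution $x^*$ of (1.2) satisfies $S_k[x^*-c^k]\le P[x^*-c^0]$ along (3.1).*

(ii) *If $\dim H=\infty$, then*

$$
\operatorname{err}_\sigma=1/\tau_\sigma .
$$

*This value does not change if step $k$ may contain up to $n$ calls to $A_{i_k}$, for any fixed $n\geq 1$.*

(iii) *If every row of $M$ has a nonzero off-diagonal entry, then* (ii) *also holds when the $A_i$ are restricted to Lipschitz monotone mappings $H\to H$, with no prescribed Lipschitz constant.*

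(iv) *If $\dim H=\infty$ and the $A_i$ are restricted to normal cones of closed affine subspaces, then the minimax squared error is at least $1/\tau^\pm_\sigma$, also with up to $n$ calls per step.*

*Proof* **Step 1. The upper bound.** Fix $k$, drop it from $t_k,r_k,v^k$, and let $i=i_k$. We may assume $f_i\ne0$. Put

$$
\alpha=e_i^TS_k^{-1}e_i,\qquad \beta=f_i^TS_k^{-1}f_i,\qquad \kappa=e_i^TS_k^{-1}f_i .
$$

We claim that

$$
t(\sqrt{\alpha\beta}+\kappa)\le2 .\tag{3.2}
$$

Let $\varrho=\kappa/\sqrt{\alpha\beta}\in[-1,1]$ and $y=S_k^{-1}(e_i/\sqrt\alpha+f_i/\sqrt\beta)$. Then

$$
0\le S_{k-1}[y]=S_k[y]-tQ_i[y]=2(1+\varrho)-t\sqrt{\alpha\beta}\,(1+\varrho)^2 .
$$

This proves (3.2) if $\varrho>-1$, and (3.2) is trivial if $\varrho=-1$. Since $r=\sqrt{\alpha/\beta}$, it follows that

$$
v^TS_kv=\frac{t^2}{2r}(\sqrt{\alpha\beta}+\kappa)\le\frac tr .
$$

Let $d=x^*-c$. We have $-(Mc)_i-h/r\in A_i(c_i+h)$ and $-(Mx^*)_i\in A_ix_i^*$. Monotonicity gives $\langle d_i-h,(Md)_i-h/r\rangle\le0$. Hence

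$$
\begin{aligned}
S_{k-1}[d]&\ge S_{k-1}[d]+t\langle d_i-h,(Md)_i-h/r\rangle\\
&=S_k[x^*-c^k]+\big(t/r-v^TS_kv\big)\|h\|^2\ \ge\ S_k[x^*-c^k].
\end{aligned}
$$

This proves (i). Multiplying a staircase of height $\tau$ by $1-\eta$, where $0<\eta<1$, makes every $S_k$ positive definite and leaves height at least $(1-\eta)\tau$. Taking $c^0=0$ and $\hat x=c^N$, we obtain $\operatorname{err}_\sigma\le1/\tau_\sigma$.

**Step 2. Dual variables.** Let $\tau>\tau_\sigma$. No choice of $t_k\ge0$ makes all of $S_1,\dots,S_{N-1},S_N-\tau E$ positive definite. By separation there are $X_1,\dots,X_N\succeq0$, not all zero, with

$$
\sum_k\operatorname{tr}\big(X_k(P+Q(w^k))\big)\le\tau\operatorname{tr}(EX_N)\qquad\text{for all }t_1,\dots,t_N\ge0 .
$$

Put $T_{i,k}=-\sum_{l\ge k}\operatorname{tr}(Q_iX_l)$, with $T_{i,N+1}=0$. The coefficient of $t_k$ on the left is $-T_{i_k,k}$, and it must be nonpositive. After normalization we therefore have

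$$
T_{i_k,k}\ge0\ \ (1\le k\le N),\qquad \sum_k\operatorname{tr}(PX_k)=1,\qquad \operatorname{tr}(EX_N)\ge1/\tau .\tag{3.3}
$$

**Step 3. A resisting oracle.** Fix a method. We answer its calls while choosing tuples $\xi^1,\dots,\xi^N\in H^m$. At any moment, let $G$ be the finite-dimensional span of the queries, the answers, and the components of the tuples chosen so far.

At the end of step $k$, choose $\xi^k$ with Gram matrix $X_k$ and with components in $G^\perp$. For $k=N$, do this after adjoining the components of the output $\hat x$ to $G$. Write

$$
x^k=\sum_{l<k}\xi^l,\qquad u^k=-Mx^k .
$$

For each $i$ we maintain a finite monotone set $\Gamma_i\subset G\times G$, initially empty, such that during step $k$

$$
\langle x_i^k-a,\,u_i^k-b\rangle+T_{i,k}\ge0\qquad\text{for all }(a,b)\in\Gamma_i .\tag{3.4}
$$

Given a call $(i_k,r,z)$, adjoin $z$ to $G$. Since $T_{i_k,k}\ge0$, Lemma 2.1 gives a pair $(a,b)$ with $a+rb=z$ that can be added to $\Gamma_{i_k}$. Answer $a$.

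When $k$ advances, orthogonality shows that the inner product in (3.4) changes by $-\operatorname{tr}(Q_iX_k)$. The term $T_{i,k}$ changes by the opposite amount. So (3.4) persists for every $i$.

At the end, put $x^*=x^{N+1}$. By (3.4), the set $\Gamma_i\cup\{(x_i^*,-(Mx^*)_i)\}$ is monotone. Extend it to a maximal monotone operator $A_i$. All our answers are values of the resolvents of these operators, and $x^*$ solves (1.2). By orthogonality and (3.3),

$$
P[x^*]=1,\qquad E[\hat x-x^*]\ge E[\xi^N]=\operatorname{tr}(EX_N)\ge1/\tau .
$$

This proves (ii).

**Step 4. Lipschitz mappings.** Under the hypothesis of (iii), each $Q_i$ is indefinite. By backward induction on $k$, choose $\tilde X_k\succeq0$ with $\sum_{l\ge k}\operatorname{tr}(Q_{i_k}\tilde X_l)<0$. Add a small multiple of $(\tilde X_k)$ to $(X_k)$ and renormalize. This makes every $T_{i_k,k}$ positive, at an arbitrarily small loss in $\operatorname{tr}(EX_N)$.

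For small $\eta>0$, the numbers $T'_{i,k}=T_{i,k}-\eta\sum_{l\ge k}f_i^TX_lf_i$ then satisfy $T'_{i_k,k}\ge0$. Repeat Step 3 with $x^k-\eta u^k$ and $T'_{i,k}$ in place of $x^k$ and $T_{i,k}$ in (3.4). For a call with data $(r,z)$, apply Lemma 2.1 with parameter $r+\eta$ and answer $a+\eta b$.

Let $A_i'$ be the resulting maximal monotone extensions. Their Yosida approximations $A_i=(I-J_{\eta A_i'})/\eta$ are monotone and Lipschitz. They reproduce the answers, and $A_ix_i^*=-(Mx^*)_i$. This proves (iii).

**Step 5. Affine subspaces.** For $\tau>\tau_\sigma^\pm$, Step 2 with unrestricted $t_k$ gives (3.3) with $T_{i_k,k}=0$. Choose the $\xi^k$ as in Step 3. Let $k_1<\dots<k_s$ be the steps assigned to $A_i$, let $k_{s+1}=N+1$, and put

$$
C_i=x_i^{k_1}+\operatorname{span}\{x_i^{k_{j+1}}-x_i^{k_j}:1\le j\le s\}.
$$

The vectors displayed here are mutually orthogonal. A query made at step $k_j$ is orthogonal to the components of all $\xi^l$ with $l\ge k_j$. Its projection onto $C_i$ therefore depends only on tuples already chosen, and we answer with that projection.

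Finally, $x_i^*\in C_i$, and

$$
\langle -(Mx^*)_i,\ x_i^{k_{j+1}}-x_i^{k_j}\rangle=T_{i,k_j}-T_{i,k_{j+1}}=0 .
$$

Thus $x^*$ solves (1.2) with $A_i=N_{C_i}$. The error is estimated as in Step 3. □

We now let the method choose the order of its calls adaptively. For $\dim H=\infty$, let $\operatorname{Comp}_M(\varepsilon)$ be the least number of calls with which some method achieves $\operatorname{res}(\hat x)\le\varepsilon$ for every system (1.2) having a solution of norm at most $1$.

A *sweep* is the schedule $(1,\dots,m)$. A method making $N$ calls in adaptive order can be simulated in $N$ sweeps by leaving steps idle.

**Theorem 3.2** *Let $M$ be admissible and $\gamma=\gamma(M)$. As $\varepsilon\to0$,*

$$
\operatorname{Comp}_M(\varepsilon)=
\begin{cases}
\Theta(\log(1/\varepsilon)),&\gamma=0,\\
\Theta(\varepsilon^{-\gamma}),&\gamma>0 .
\end{cases}
$$

*The upper bounds hold in every Hilbert space. The lower bounds hold already for Lipschitz monotone $A_i$, and also for $A_i=\mu I+N_{C_i}$ with $\mu\ge0$ and closed affine subspaces $C_i$.*

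*Proof* Take $P=E=I$. Replacing $M$ by $M+\mu I$ replaces $Q(w)$ by $Q(w)+\mu\operatorname{diag}(w)$. A call to $A_i+\mu I$, or to $A_i$ plus a constant vector, costs one call to $A_i$. The lower bounds below use only signed staircases, so Theorem 3.1(iii) and (iv) give them in both subclasses.

**Step 1. The case $\gamma=0$.** By Lemma 2.3(iv), $Q(d)\succ0$ for some $d>0$. Choose $s>0$ such that $Q(w)\succeq0$ whenever $d\le w\le(1+s)d$. One sweep leads from $0$ to a small multiple of $d$. Each further sweep can multiply that point by $1+s$. The height grows geometrically, so Theorem 3.1 and Lemma 2.2 give the upper bound.

Conversely, $\operatorname{diag}(d)(A+M)$ is strongly monotone with a modulus depending only on $M$. By Lemma 2.2, $\|\hat x-x^*\|\lesssim\operatorname{res}(\hat x)$. A method with $N$ calls therefore yields a signed staircase of $N$ sweeps with height $\gtrsim\varepsilon^{-2}$. Its last point satisfies $\|w\|_\infty\gtrsim\varepsilon^{-2}$.

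Each step leaves some coordinate unchanged. By Lemma 2.3(ii), it multiplies $\max\{t_0,\|w\|_\infty\}$ by at most $1/c_0$. Hence $N\gtrsim\log(1/\varepsilon)$.

**Step 2. The lower bound for $\gamma>0$.** Suppose that $N$ calls suffice for residual $\varepsilon\le1/4$. Put $\mu=4(1+\|M\|)\varepsilon$ and $t=1/\mu$.

Consider a system with matrix $M+\mu I$, operators $A_i$, and solution $\|x^*\|\le1$. Apply the method to the same system written with matrix $M$ and operators $A_i+\mu I$. Strong monotonicity and Lemma 2.2 give

$$
\|\hat x-x^*\|\le\varepsilon+(1+\|M\|)\varepsilon/\mu\le\tfrac12 .
$$

By Theorem 3.1, the matrix $M+\mu I$ has a signed staircase of $N$ sweeps and height at least $2$. Since $\gamma>0$, there is $X\in\mathcal X$ of trace one. Pairing $X$ with the last matrix of the staircase gives $1+\mu\|w\|_\infty\ge2$. So its last point satisfies $\|w\|_\infty\ge t$.

Join consecutive points of the staircase by segments, and stop this path when $\|w\|_\infty$ first equals $t$. Along the stopped path, $2I+Q(w)\succeq0$. After multiplication by $1/2$, the path lies in $\mathcal W\cap[-t/2,t/2]^m$. For small $\varepsilon$, Lemma 2.3(ii) shows that every coordinate of its endpoint has modulus at least $c_0t/2$.

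Each coordinate moves at most $N$ times. So for each $i$ the path contains a segment parallel to $e_i$ of length at least $c_0t/(2N)$. Average the midpoints of these $m$ segments and add $(t/2)\mathbf 1$. By convexity, the resulting point shows that

$$
\omega(t)\ge\frac{c_0t}{4mN}.
$$

Thus $N\gtrsim t^\gamma\gtrsim\varepsilon^{-\gamma}$.

**Step 3. A short staircase for $\gamma>0$.** Choose a point attaining $\omega(2^j)$, add $2^j\mathbf 1$, and call the result $y^j$. Then $y^j\in[2^j,2^{j+1}]^m$, so $y^j\le y^{j+1}$.

By convexity, $\mathcal W$ contains the cube of half-side $\omega(2^j)/m$ about every point of the segment $[y^j,y^{j+1}]$. We can therefore climb from $y^j$ to $y^{j+1}$ in $O(2^j/\omega(2^j))=O(2^{j\gamma})$ sweeps. Both $0$ and $y^0$ are interior to $\mathcal W$, so reaching $y^0$ takes $O(1)$ sweeps. Hence, for $t\ge1$, some staircase reaches $w\ge t\mathbf 1$ in $O(t^\gamma)$ sweeps.

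For $0<\mu\le4$, this is also a staircase for $M+\mu I$, with height at least $\mu t$. Take $t=17/\mu$. By Theorem 3.1(i), $O(\mu^{-\gamma})$ calls reduce the distance to the solution of any system with matrix $M+\mu I$ by a factor of $4$, from any starting point.

**Step 4. The upper bound for $\gamma>0$.** Let $\varepsilon\le1$, and let $n$ be the least integer with $2^n\varepsilon\ge1$. Put $B_{-1}=A+M$, $z^{-1}=x^*$ and $p^0=0$, where $x^*$ is a solution with $\|x^*\|\le1$. For $j=0,\dots,n$, define

$$
B_jx=B_{j-1}x+2^j\varepsilon(x-p^j),
$$

and let $z^j$ be its unique zero. This is a system with matrix $M+(2^{j+1}-1)\varepsilon I$. Use Step 3 to find $p^{j+1}$ with

$$
\|p^{j+1}-z^j\|\le\tfrac14\|p^j-z^j\| .
$$

The total number of calls is $O\big(\sum_j(2^j\varepsilon)^{-\gamma}\big)=O(\varepsilon^{-\gamma})$.

The point $z^j$ is the image of $p^j$ under a resolvent of $B_{j-1}$, and that resolvent fixes $z^{j-1}$. Firm nonexpansiveness and induction give

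$$
\|z^j-z^{j-1}\|^2+\|z^j-p^j\|^2\le\|p^j-z^{j-1}\|^2\le16^{-j}.
$$

Hence $\|z^n-p^j\|\le\frac43\,4^{-j}$. The vector $-\sum_{j=0}^n2^j\varepsilon(z^n-p^j)$ belongs to $(A+M)z^n$ and has norm at most $8\varepsilon/3$. Also $\|p^{n+1}-z^n\|\le4^{-n-1}\le\varepsilon$. By Lemma 2.2, $\operatorname{res}(p^{n+1})\le(5+\|M\|)\varepsilon$. Rescaling $\varepsilon$ finishes the proof. □

It remains to determine which exponents occur.

**Theorem 3.3** *Let $M$ be admissible.*

(i) *$\gamma(M)=0$ if and only if $Q(d)\succ0$ for some $d>0$.*

(ii) *$\gamma(M)\le1/2$ if and only if there is $d>0$ such that*

$$
Q(d)\succeq0\quad\text{and}\quad x_i(Mx)_i=0\ \text{ for all }x\in\ker Q(d)\text{ and all }i.\tag{3.5}
$$

(iii) *$\gamma(M)=1$ if and only if $u_i(Mu)_i\ne0$ for some $u\in U$ and some $i$.*

*As $M$ ranges over the admissible matrices of all sizes, the set of values of $\gamma(M)$ is exactly*

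$$
\{0,\tfrac12\}\cup\big(\mathbb Q\cap[\tfrac34,1]\big).
$$

*Proof* Lemma 2.3(iv) gives (i) and excludes the interval $(0,1/2)$.

**Step 1. Condition (3.5) implies $\gamma\le1/2$.** Write $x=u+v$ with $u\in\ker Q(d)$ and $v\perp\ker Q(d)$. For $S=I+tQ(d)$ and $t\ge1$, we have $S[x]\gtrsim\|u\|^2+t\|v\|^2$. Therefore

$$
|Q_i[x]|\lesssim\|u\|\|v\|+\|v\|^2\lesssim t^{-1/2}S[x].
$$

Thus $\omega(t)\gtrsim\sqrt t$.

**Step 2. The inequality $\gamma<3/4$ implies (3.5).** This will prove (ii) and exclude the interval $(1/2,3/4)$. We may assume $U\neq\{0\}$.

For large $t$, let $w$ attain $s=\omega(t)$ and put $S=I+Q(w)$. Note that $s^2/\sqrt t\to\infty$. Let $V=(\sum_iQ_iU)^\perp$, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Lemma 2.3(iii) gives a constant $\kappa>0$, independent of $t$, such that

$$
S\succeq\kappa s^2\,\Pi .\tag{3.6}
$$

Since $S$ stays bounded on $U$ while $s\to\infty$, we get $U\subset V$. In particular, $Q_i[u]=0$ for all $u\in U$ and all $i$.

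Suppose that $Q_iu\ne0$ for some $u\in U$. Then exactly one of $u_i$ and $(Mu)_i$ is nonzero. For $v\in V$,

$$
0=2\langle Q_iu,v\rangle=u_i(Mv)_i+(Mu)_iv_i .
$$

Hence $v_i(Mv)_i=0$. So every index $i$ outside $I_0=\{i:Q_iU=\{0\}\}$ has $Q_i[v]=0$ for all $v\in V$.

Consequently, no nonzero $X\succeq0$ with range in $V\cap U^\perp$ satisfies $\operatorname{tr}(Q_iX)=0$ for all $i\in I_0$. Such an $X$ would belong to $\mathcal X$, contrary to the definition of $U$. By separation there is $b\in\mathbb R^m$, supported in $I_0$, with $Q(b)$ positive definite on $V\cap U^\perp$; take $b=0$ if this space is trivial. After multiplying $b$ by a small positive constant, $Q(b)+\kappa\Pi$ is positive definite on $U^\perp$.

Put $w'=w+s^2b$. By (3.6),

$$
Q(w')[v]\ge(\kappa's^2-1)\|v\|^2\qquad(v\in U^\perp),
$$

where $\kappa'>0$ is independent of $t$. For a unit vector $u\in U$, we have $Q(w')u=Su-u$ and

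$$
\|Su\|\le\sqrt{\|S\|\,S[u]}\lesssim\sqrt t .
$$

The fixed linear map $d\mapsto Q(d)|_U$ has a bounded right inverse on its range. So there is $d$ with $\|d-w'\|\lesssim\sqrt t$ and $Q(d)U=\{0\}$.

Since $s^2/\sqrt t\to\infty$, for large $t$ the matrix $Q(d)$ is positive definite on $U^\perp$. It is therefore positive semidefinite with kernel $U$. Adding a multiple of $\mathbf 1$ makes $d>0$ and cannot enlarge the kernel. Thus (3.5) holds.

**Step 3. Proof of (iii).** If $Q_i[u]\ne0$ for some $u\in U$, then Lemma 2.3(iii) shows that $\omega$ is bounded, so $\gamma=1$.

Conversely, suppose that $\omega$ is bounded, and take $s>\sup\omega$. No $w\in\mathbb R^m$ makes all the matrices $I+Q(w)\pm sQ_i$ positive definite, since we could then add a multiple of $\mathbf 1$ to $w$. Separation gives $X_i^\pm\succeq0$ whose sum $X$ is a nonzero element of $\mathcal X$, with

$$
\operatorname{tr}X+s\sum_i\operatorname{tr}\big(Q_i(X_i^+-X_i^-)\big)\le0 .
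$$

All $X_i^\pm$ have range in $U$. Hence some form $Q_i$ does not vanish on $U$.

**Step 4. A family of matrices.** The values $0$, $1/2$ and $1$ appear in Example 4.1. Fix integers $p,q$ with $1\le p\le q/2$. We construct an admissible matrix with $\gamma=1-p/(2q)$. These numbers exhaust $\mathbb Q\cap[3/4,1)$.

Let $\mathcal N=\{0,p,p+1,\dots,q\}$. Put $p^-=0$ and $p^+=2p$, and put $j^\pm=j\pm1$ for $p<j<q$. Then $j^-+j^+=2j$ for $p\le j<q$. For $y\in\mathbb R^{\mathcal N}$, form the pairs

$$
(y_j,\ y_j+y_{j^-}),\quad (y_{j^-},\ y_{j^+}-y_j)\qquad(p\le j<q),\qquad\text{and}\qquad (y_q,\ y_q).
$$

We say that these pairs belong to $j$ and to $q$, respectively. Listing their entries defines a linear map $\Lambda:\mathbb R^{\mathcal N}\to\mathbb R^m$, where $m=4(q-p)+2$.

If $y\ne0$, then $\Lambda y$ has at least two nonzero coordinates. To see this, let $j$ be the least index with $y_j\ne0$. If $j\ge p$, both entries of the first pair belonging to $j$ equal $y_j$. If $j=0$, then $y_0$ is an entry, and $y_p$ and $y_p+y_0$ are not both zero.

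Thus $\Lambda$ is injective and its range $L$ contains no $e_i$. So some $z\in L^\perp$ has no zero coordinate. Let $\Omega$ be the skew matrix acting on each pair by $(a,b)\mapsto(b,-a)$, and let $\Pi_0$ be the orthogonal projector onto $L^\perp$. Put

$$
M=\Omega+\Pi_0+\rho zz^T,
$$

with $\rho>0$ so large that $M$ has no zero entry. Then $M$ is admissible, $Q(\mathbf 1)\succeq\Pi_0$, and $M=\Omega$ on $L$. Consequently

$$
Q(w)[\Lambda y]=c_qy_q^2+\sum_{j=p}^{q-1}\Big(c_jy_j^2+(c_j-c_j')\,y_jy_{j^-}+c_j'\,y_{j^-}y_{j^+}\Big).\tag{3.7}
$$

Here $c_j$ and $c_j'$ are the differences of the two coordinates of $w$ in the first and second pair belonging to $j$. All mixed monomials in (3.7) are distinct.

**Step 5. We show that $\omega(t)\lesssim t^{p/(2q)}$.** Let $t\ge1$, let $w$ attain $\omega(t)$, and put $S=I+Q(w)$. Let $g^j$ be the image under $\Lambda$ of the $j$th unit vector, and put $s_j=1+S[g^j]\geq1$. By (3.7),

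$$
s_0=O(1),\qquad s_q=O(t),\qquad s_j=c_j+O(1)\quad(p\le j<q).
$$

The Cauchy–Schwarz inequality for $S$ gives $|c_j-c_j'|\lesssim\sqrt{s_js_{j^-}}$ and $|c_j'|\lesssim\sqrt{s_{j^-}s_{j^+}}$. Hence

$$
s_j\lesssim\sqrt{s_{j^-}}\,\big(\sqrt{s_j}+\sqrt{s_{j^+}}\big).
$$

Put $\theta_j=s_jt^{-j/q}$ and $\bar\theta=\max_j\theta_j\ge1$. Then $\theta_0,\theta_q=O(1)$, and $\theta_j\lesssim(\theta_{j^-}\bar\theta)^{1/2}$ for $p\le j<q$. Induction gives

$$
\theta_j\lesssim\bar\theta^{\,1-2^{-(j-p+1)}}\qquad(p\le j<q).
$$

It follows that $\bar\theta=O(1)$.

For the coordinate $i$ with $Q_i[\Lambda y]=y_p(y_p+y_0)$, we have $\langle g^0,Q_ig^p\rangle=1/2$. Now (2.2) gives $\omega(t)\lesssim\sqrt{s_0s_p}\lesssim t^{p/(2q)}$.

**Step 6. We show that $\omega(2t)\gtrsim t^{p/(2q)}$.** For $t\ge1$ and $0<\eta<1$, put

$$
b_j=\eta^{j(2q-j)}t^{j/q}\qquad(j\in\mathcal N).
$$

Then $b_0=1$ and $b_j\le\eta t$ for $j\ge p$. For $p\le j<q$ we also have

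$$
b_j\le\eta\sqrt{b_{j^-}b_{j^+}},\qquad b_j\le\sqrt{\eta\,t\,b_k}\quad(k\in\{j^-,j,j^+\}).\tag{3.8}
$$

Let $\tilde b\in\mathbb R^m$ equal $(b_j,0)$ on each pair belonging to $j$. Put $w=t\mathbf 1+\tilde b\in[0,2t]^m$ and $S=I+Q(w)$. For $x=\Lambda y+v$ with $v\in L^\perp$, set

$$
\mathcal E=t\|v\|^2+\sum_{j\in\mathcal N}b_jy_j^2 .
$$

Since $\|x\|^2\ge y_0^2$, formula (3.7) gives

$$
S[x]\ge\mathcal E+\sum_{j=p}^{q-1}b_jy_{j^-}y_{j^+}+2\langle\Lambda y,Q(\tilde b)v\rangle+Q(\tilde b)[v].
$$

The displayed sum and the last term are $O(\eta\mathcal E)$. In the remaining cross term, a pair belonging to $j<q$ contributes

$$
O\big(b_j\|v\|(|y_{j^-}|+|y_j|+|y_{j^+}|)\big),
$$

and the pair belonging to $q$ contributes $O(b_q\|v\||y_q|)$. By (3.8) and $b_q\le\eta t$, these contributions are $O(\sqrt\eta\,\mathcal E)$. All these constants are independent of $\eta$ and $t$. Fix $\eta$ so small that $S[x]\ge\mathcal E/2$.

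If $S[x]\le1$, it follows that $y_0=O(1)$, while $\|v\|$ and all the other $y_j$ are $O(t^{-p/(2q)})$. Up to signs and errors $O(\|v\|)$, the numbers $x_i$ and $(Mx)_i$ are the two entries of one pair. The variable $y_0$ occurs in at most one entry of each pair. Therefore

$$
|Q_i[x]|\lesssim t^{-p/(2q)}S[x]\qquad\text{for all }x\text{ and }i.
$$

This proves the claim, and so $\gamma=1-p/(2q)$. □

*Remark 3.1* These theorems differ from earlier work in three respects.

(i) The semidefinite programs of [11] evaluate a given method or tune its parameters. Theorem 3.1 optimizes over all deterministic methods with a given schedule, including nonlinear methods with adaptive resolvent parameters.

(ii) The lower bounds of [12, 13] concern particular forms of coupling. Theorem 3.2 gives matching bounds for each admissible matrix, with no logarithmic gap.

(iii) The operators $\mu I+N_{C_i}$ are subdifferentials. So assuming that the $A_i$ come from convex functions never improves the order in Theorem 3.2.

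## 4 Examples

*Example 4.1* Consider

$$
\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad
\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad
\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

The first has $Q(\mathbf 1)=I$, so $\gamma=0$. The second satisfies (3.5) with $d=\mathbf 1$ and has a zero diagonal entry, so $\gamma=1/2$. The third has $I\in\mathcal X$, so $U=\mathbb R^2$ and $\gamma=1$.

*Example 4.2* Three operators already give an intermediate exponent. Let

$$
M=\begin{pmatrix}1&2&1\\0&1&-1\\-1&1&0\end{pmatrix},\qquad v=x_1+x_2 .
$$

Then $Q(\mathbf 1)[x]=v^2$, and $M$ is admissible. If $Q(d)\succeq0$, its third row vanishes, which forces $d_1=d_2=d_3$. The form $x_2(Mx)_2=x_2(x_2-x_3)$ does not vanish on $\{v=0\}$. So (3.5) fails, and $\gamma\ge3/4$ by Theorem 3.3.

For $w=(t-\sqrt t,\ t+\sqrt t,\ t)$ we compute

$$
Q(w)[x]=(t-\sqrt t)v^2+2\sqrt t\,x_2^2-\sqrt t\,vx_3 .
$$

For large $t$, the matrix $S=I+Q(w)$ thus satisfies $S[x]\gtrsim tv^2+\sqrt t\,x_2^2+x_3^2$. No $Q_i[x]$ contains $x_3^2$, so $|Q_i[x]|\lesssim t^{-1/4}S[x]$. Hence $\gamma=3/4$, and

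$$
\operatorname{Comp}_M(\varepsilon)=\Theta(\varepsilon^{-3/4}).
$$

## 5 Application

We return to GSVI (1.1), written as in (1.3). Monotonicity shows that the gap vector $g=y^*-x^*$ is the same for all solutions. Given $z_0\in H$, define for $k\ge1$

$$
\begin{cases}
a_k=F_{1,k\lambda}z_{k-1}\ \ (k\text{ odd}),\qquad a_k=F_{2,k\nu}z_{k-1}\ \ (k\text{ even}),\\
z_k=2a_k-z_{k-1},\\
g_k=(-1)^{k-1}(z_{k-1}-a_k)/k .
\end{cases}\tag{5.1}
$$

This is a Peaceman–Rachford iteration [25] with linearly growing parameters. The order $1/N$ below is that of the accelerated schemes in [8, 9]. Theorem 3.1 shows that the constant is also the best possible.

**Theorem 5.1** *For every solution $(x^*,y^*)$ of (1.1) and every $N\ge1$,*

$$
\|g_N-g\|\le\frac{\|z_0-y^*\|}{N}.
$$

*If $\dim H=\infty$, no deterministic method with $N$ calls, in any adaptive order and with any parameters, has worst-case error less than $R/N$ over the systems having a solution with $\|z_0-y^*\|\le R$. This holds even for $C=H$ and Lipschitz monotone $F_1,F_2$.*

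*Proof* Let $p_k=x^*$ and $B_k=A_1$ for odd $k$, and let $p_k=y^*$ and $B_k=A_2$ for even $k$. Then $q_k:=(-1)^{k-1}g\in B_kp_k$. Put $Z_k=p_k-kq_k$. We have $Z_0=y^*$ and $Z_{k-1}=p_k+kq_k$. Hence

$$
(2J_{kB_k}-I)Z_{k-1}=Z_k,\qquad (I-J_{kB_k})Z_{k-1}=kq_k .
$$

Both maps are nonexpansive. Therefore $N\|g_N-g\|\le\|z_{N-1}-Z_{N-1}\|\le\|z_0-y^*\|$.

For the lower bound, translate and rescale so that $z_0=0$ and $R=1$. Take $P=\operatorname{diag}(\eta,1)$ with $0<\eta\le1$, and take $E=M$. Then $P[(x^*,y^*)]\le1$ implies $\|y^*\|\le1$. An estimate $\hat g$, regarded as the output $(0,\hat g)$, has squared error $\|\hat g-g\|^2$ with respect to $E$.

By grouping consecutive calls to the same operator, the method follows an alternating schedule of length $N$ with at most $N$ calls per step. Along a staircase, put $\pi_1=\sqrt{\eta+w_1}$ and $\pi_2=\sqrt{1+w_2}$. The condition $P+Q(w)\succeq0$ gives $w_1+w_2\le2\pi_1\pi_2$, that is,

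$$
|\pi_1-\pi_2|\le\sqrt{1+\eta}.
$$

Initially $\max_i\pi_i=1$, and each step increases this maximum by at most $\sqrt{1+\eta}$. Comparing diagonal entries shows that the height is at most the final value of $\min_i\pi_i^2$. One coordinate is unchanged in the last step, so

$$
\tau_\sigma\le\big(1+(N-1)\sqrt{1+\eta}\big)^2 .
$$

Apply Theorem 3.1(iii) and let $\eta\to0$. □

**Theorem 5.2** *Fix $m\ge2$, and consider the cyclic systems*

$$
x_i=J_{A_i}x_{i-1}\quad(i=1,\dots,m),\qquad x_0=x_m,
$$

*with maximal monotone $A_i$ and a solution of norm at most $1$. A point with*

$$
\sum_i\|x_i-J_{A_i}x_{i-1}\|^2\le\varepsilon^2
$$

*can be found with $O(\varepsilon^{-1/2})$ calls. This order is optimal for deterministic methods when $\dim H=\infty$, even for Lipschitz monotone operators.*

*Proof* Here $(Mx)_i=x_i-x_{i-1}$, and the displayed sum is $\operatorname{res}(x)^2$. The matrix $M$ is admissible, since it is irreducible and

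$$
Q(\mathbf 1)[x]=\tfrac12\sum_i(x_i-x_{i-1})^2 .
$$

The kernel of $Q(\mathbf 1)$ is $\mathbb R\mathbf 1$, and $M\mathbf 1=0$. So (3.5) holds, while no $Q(d)$ is positive definite. Theorem 3.3 gives $\gamma=1/2$, and Theorem 3.2 applies. □

*Remark 5.1* If only the fixed resolvents $J_{A_i}$ may be evaluated, then order $1/\varepsilon$ calls are necessary for general maximal monotone operators. This follows from [7] by taking all but one operator to be zero. Variable parameters therefore give a quadratic speed-up, and no larger one. For $m=2$, the upper bound with an extra logarithmic factor can also be obtained by regularizing and applying [10]. For $m\ge3$, the speed-up holds even though cycles of projections have no general variational characterization [26].

## 6 Conclusions

For deterministic methods in infinite-dimensional Hilbert space, designing an optimal resolvent method with a given schedule amounts to finding the highest staircase in the set $\{w:P+Q(w)\succeq0\}$. For irreducible monotone couplings with $m\ge2$, the width of this set determines the optimal complexity. That complexity is either logarithmic or a power of $1/\varepsilon$, and the powers that occur are $1/2$ and the rationals in $[3/4,1]$.

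We have not treated randomized methods, the additional common-solution constraints of [4], or costs that grow with the resolvent parameter. For $m\ge3$, choosing the schedule adaptively saves at most a factor $m$ in the number of calls, and the exact gain remains open.
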